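# Learning Anchored Grammars from Raw Sentences, with Tight Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic context-free grammars are a standard model of syntax, but learning them from unparsed sentences is cryptographically hard. Known finite-sample guarantees depend on separation parameters that can be exponentially small. Anchors, which make topic models tractable, have so far given only asymptotic consistency for this problem. We determine the complexity of learning the sentence distribution of an unambiguous anchored grammar. Our algorithm needs no separation, rank or genericity assumption, and it is not told the anchors. For sentences of length $n$, with the other parameters polynomial in $n$, it runs in time $n^{O(\log n)}$. It runs in polynomial time when parse trees have bounded Strahler number. Under the hardness of learning parity with noise, the exponent is optimal up to a constant factor.

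## 1 Introduction

Grammar induction is the task of learning a generative model of a language from its sentences. In a probabilistic context-free grammar (PCFG), a start symbol is rewritten by random rules until only words remain. The learner sees the words but not the parse tree. The problem goes back to Horning (1969), and it is as hard as learning parity with noise even for deterministic automata (Kearns et al., 1994). In practice it is attacked by local search (Lari and Young, 1990).

Provable algorithms assume that the hidden symbols can be told apart by simple statistics. Clark (2006) learns unambiguous non-terminally separated (NTS) grammars in polynomial time, provided that individual contexts are frequent and discriminating. Shibata and Yoshinaka (2016) treat other classes, with bounds that depend on the probabilities of particular witness strings. Hsu, Kakade and Liang (2012) give moment methods for restricted models under rank conditions. These quantities can be zero or exponentially small. For example, a symbol that always follows $k$ random words has no context of probability above $2^{-k}$.

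Arora et al. (2013) learn topic models using *anchor words*, each of which can be produced by only one topic. The contexts of an anchor are samples from the contexts of its topic. They express the contexts of other words in terms of these, and Bayes' rule turns the coefficients into parameters. Clark and Fijalkow (2020) bring anchors to grammar induction. They prove that an estimator is consistent under further restrictions on ambiguity, but give no bound on the data or time required. This leaves open whether anchors make grammar induction efficient.

We settle this question for unambiguous grammars, in three steps.

First, we use anchors to replace the hidden grammar by substitution rules between observable phrases. Each rule carries an inequality that should hold in every context.

Second, we show that these exponentially many inequalities need not all be checked. When the hypothesis has too much total mass, its own parse trees supply a test that exposes a wrong rule. The resulting learner takes time $n^{O(h)}$, where $h\le\log_2 n$ is the Strahler number of the parse trees.

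Third, we prove that time $n^{\Omega(h)}$ is necessary if parity with noise is hard. Under that assumption, anchors alone do not give a polynomial-time algorithm.

The algorithm also applies to ambiguous anchored grammars. There it competes with the probability of the best parse, and its $\ell_1$ error has an additional term equal to twice the error of the optimal parser.

## 2 Background

We consider PCFGs with $K$ nonterminals, a start symbol $S$ and a vocabulary $\Sigma$ of $V$ words. Rules have the form $A\to BC$ or $A\to a$, and derivations end with probability one. A parse tree $t$ is a binary tree whose leaves emit the words of its *yield*. Its probability is $P(t)$. The probability $f(w)$ of a sentence $w$ is the sum of $P(t)$ over its parses.

Let $F_A(w)$ be the probability that $A$ derives $w$. For a *context*, meaning a pair of strings $(u,v)$, let $O_A(u,v)$ be the total probability of the partial trees from $S$ with frontier $uAv$. We measure ambiguity by the error of the optimal parser,
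$$\beta=1-\sum_w\ \max_{t:\ \mathrm{yield}(t)=w}P(t).$$
Unambiguous grammars have $\beta=0$.

**Definition 2.1.** A string $z$ is an *anchor* for $A$ if, in every parse tree, every occurrence of $z$ in the yield is spanned exactly by a node labeled $A$. The grammar is *$p$-anchored* if each nonterminal $A$ has an anchor $z_A$ with $F_A(z_A)\ge p$.

A word that only $A$ can emit is an anchor, and this is the case studied by Clark and Fijalkow. We also allow phrases, so a nonterminal need not emit any single word.

In an unambiguous NTS grammar, every string derived from $A$ is an anchor for $A$. The bound of Clark (2006) is polynomial in $1/p$ and in two further parameters, separability and reachability, which measure context distributions in the $\ell_\infty$ norm. We use neither of these.

**Definition 2.2.** The *dimension*, or Strahler number, of a leaf is $0$. A node whose children have dimensions $d_1\le d_2$ has dimension $\max(d_1+1,d_2)$.

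A tree of dimension $d$ has at least $2^d$ leaves. Trees of regular and linear grammars have dimension at most one.

Our goal is an efficiently computable function $q$ that is close to $f$ in $\ell_1$. We cannot also ask for the trees. For instance, the uniform distribution on $\{s,\ xc,\ ay,\ abc\}$ has two unambiguous anchored grammars. In one, $ab$ is an alternative to $x$. In the other, $bc$ is an alternative to $y$.

We use one external algorithm.

**Theorem 2.3** (Meel and de Colnet, 2024). *Given a context-free grammar $G$, possibly ambiguous, and a length $\ell$, a randomized algorithm estimates the number of strings of length $\ell$ in its language to relative error $\eta$, with probability $1-\delta$, in time $\mathrm{poly}(|G|,\ell,1/\eta,\log(1/\delta))$.*

If only a quasi-polynomial bound is wanted, the earlier algorithm of Gore et al. (1997) suffices.

## 3 A Substitution Approach to Using Anchors

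Cut any parse of $uz_Av$ at the node that spans $z_A$. This shows that
$$f(uz_Av)=O_A(u,v)\,F_A(z_A).$$
So, as in a topic model, the contexts of a hidden symbol are visible through its anchor.

Now take a rule $A\to BC$ and any nonempty strings $y,y'$. Some parses of $uyy'v$ derive $y$ from $B$ and $y'$ from $C$ and join them by this rule. Counting only those parses gives
$$f(uyy'v)\ \ge\ \frac{P(A\to BC)\,F_B(y)\,F_C(y')}{F_A(z_A)}\ f(uz_Av)\qquad\text{for all }u,v.\tag{1}$$
In Arora et al. (2013), the row of contexts of a word equals a nonnegative combination of anchor rows. Here we get only an inequality, because $yy'$ need not be a constituent.

**Definition 3.1.** A *substitution* is a triple of strings, written $r=(z\to y,y')$. A weight $\alpha\ge0$ is *valid* for $r$ if $\alpha f(uzv)\le f(uyy'v)$ for all $u,v$.

Fix a length bound $n$, a dimension bound $1\le h\le\log_2n$ and an accuracy $\epsilon\le 1/4$. Set
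$$\mu=\frac{p\epsilon}{K},\qquad \tau=\frac{p\epsilon}{2n(K^2+V)},\qquad \rho=1+\frac{\epsilon}{n+1}.$$

Define the substring frequency $c(x)=\sum_{|u|+|v|<n}f(uxv)$. A sentence contains at most $n$ counted occurrences of substrings of any one length, so
$$\sum_{|x|=\ell}c(x)\le n\qquad\text{for every }\ell.\tag{2}$$
By summing over outer contexts, a valid weight also satisfies $\alpha\,c(uzv)\le c(uyy'v)$.

We do not try to identify the anchors. Instead we keep every frequent phrase as a candidate. By counting (Appendix C.1), we obtain a set $\mathcal A$ of nonempty strings of length at most $n$, and *root weights* $\pi_y$ for $y\in\mathcal A\cup\Sigma$, with the following properties.

- The set $\mathcal A$ contains every such string with $c(z)\ge\mu$, and none with $c(z)<\mu/2$. Hence $|\mathcal A|\le 2n^2/\mu$.
- Each $\pi_y$ is zero or a power of $\rho$, and $\pi_y\le f(y)$. If $f(y)\ge\tau$, then $\pi_y\ge f(y)/\rho^2$.

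The hypothesis has a weight $\theta_r$ for each substitution with $z\in\mathcal A$ and $y,y'\in\mathcal A\cup\Sigma$. Let $R$ be the number of these substitutions.

A *phrase tree* is a binary tree with at most $n$ leaves and dimension at most $h$. Its leaves are labeled by words and its internal nodes by members of $\mathcal A$. Each internal node defines a substitution together with its two children, and $\mathrm{wt}(t)$ is the product of their weights. The hypothesis is
$$q(w)=\max\{\pi_{\mathrm{root}(t)}\,\mathrm{wt}(t):\ t\text{ is a phrase tree with yield }w\},$$
where an empty maximum is zero. We take a maximum because different phrase trees may account for the same probability, as the two bracketings of $abc$ do above.

> **Algorithm 1. LearnGrammar**
>
> 1. Compute $\mathcal A$ and $\pi$.
> 2. Set every $\theta_r$ to the least power of $\rho$ that is at least $1/p$.
> 3. While FindInvalid (Algorithm 2) returns a substitution $r$: divide $\theta_r$ by $\rho$ if $\theta_r>\tau^3$, and otherwise set $\theta_r=0$.
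> 4. Return $q$.

As long as only invalid weights are lowered, inequality (1) keeps a copy of the true grammar inside the hypothesis. What remains is to bring the total mass of $q$ down to about one.

## 4 A Greedy Algorithm for Finding Invalid Weights

We cannot check validity one context at a time, since a long context will rarely appear twice. We can, however, estimate the average of the inequality against a bounded nonnegative test function. In this section we construct such tests from the hypothesis itself.

For $z\in\mathcal A$ and $2\le|w|\le n$, let $H_z(w)$ be the largest weight of a phrase tree with root $z$ and yield $w$. Define the masses
$$Z_{z,\ell}=\sum_{|w|=\ell}H_z(w),\qquad M=\sum_wq(w),$$
and put $\Lambda=8n/\mu$. If all weights were valid, we would have $c(z)H_z\le c$ and $q\le f$. It would follow that $Z_{z,\ell}\le\Lambda/4$ and $M\le1$.

To locate a fault, we read each phrase tree as a sequence of substitutions. Start from the root and expand depth first. Always finish the child of smaller dimension first, taking the left child on ties. Concatenating the labels on the frontier gives strings $x_0,x_1,\dots,x_m$, which run from the root label to the yield. Step $j$ applies a substitution $r_j=(z\to y,y')$ in some context $(u,v)$, so that $x_{j-1}=uzv$ and $x_j=uyy'v$. Let $W_j(t)=\prod_{i>j}\theta_{r_i}$ be the weight of the remaining steps.

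Given a family $\mathcal T$ of phrase trees with distinct yields, and a function $g\in\{f,c\}$, define
$$\phi_r(u,v)=\sum_{t\in\mathcal T}\ \sum_{j:\ \text{step }j\text{ of }t\text{ applies }r\text{ in }(u,v)}W_j(t),$$
$$D_r=\sum_{u,v}\phi_r(u,v)\,\big[\theta_r\,g(uzv)-g(uyy'v)\big].$$
If $D_r>0$, then $\theta_r$ is invalid.

> **Algorithm 2. FindInvalid**
>
> 1. Estimate every $Z_{z,\ell}$ within a factor of two.
> 2. If some estimate exceeds $\Lambda$, choose such a pair $(z,\ell)$ with $\ell$ smallest, and set $g=c$. Let $\mathcal T$ contain one tree attaining $H_z(w)$ for each $w$ of length $\ell$ with $H_z(w)>0$.
> 3. Otherwise, estimate $M$ to relative error $\epsilon/4$. If the estimate is at most $1+2\epsilon$, return nothing. If it is larger, set $g=f$ and $\ell=n$. Let $\mathcal T$ contain one tree attaining $q(w)$ for each $w$ with $q(w)>0$.
> 4. Using fresh sentences, estimate every $D_r$ within $\epsilon/(3R)$. Return the $r$ with the largest estimate.
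>
> The family $\mathcal T$ is never listed. Its member with yield $w$ is computed on demand by Viterbi parsing, with ties broken in a fixed way.

**Theorem 4.1.** *Consider a $p$-anchored PCFG whose anchors have length at most $n$. Suppose that, with probability at least $1-\epsilon$, its parse tree has at most $n$ leaves and dimension at most $h$. Given $K,n,h,p,\epsilon,\delta$ and independent sentences, Algorithm 1 uses time and samples*
$$\mathrm{poly}\big(V,\log(1/\delta)\big)\cdot\Big(\frac{Kn}{p\epsilon}\Big)^{O(h)}.$$
*With probability at least $1-\delta$, its output satisfies:*

*(a) $\sum_wq(w)\le1+3\epsilon$;*

*(b) $q(\mathrm{yield}(t))\ge(1-\epsilon)P(t)$ for all parse trees $t$ outside a set of probability at most $3\epsilon$;*

*(c) $\|q-f\|_1\le2\beta+11\epsilon$.*

*In time $\mathrm{poly}(V,K,n,1/p,1/\epsilon)$, one can evaluate $q$, and one can sample from $q/M$ to within total variation $\epsilon$.*

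For $h=\lfloor\log_2n\rfloor$, the condition on dimension follows from the condition on length. Thus every unambiguous anchored grammar is learnable in quasi-polynomial time.

The proof uses four lemmas, which are proved in Appendix A. The first says that the hypothesis never loses the true grammar.

**Lemma 4.2.** *If only invalid weights have been lowered, then (b) holds.*

The second says that excess mass can be charged to individual substitutions. It follows from a telescoping sum, so errors add over the steps of a derivation and do not multiply.

**Lemma 4.3.** *If the estimates in steps 1 and 3 of Algorithm 2 are accurate and step 4 is reached, then $\sum_rD_r\ge\epsilon$.*

This would be of no use if $\phi_r$ were exponentially large on contexts that we never observe. The order of expansion prevents this. At any moment, at most $h$ phrases are waiting to be expanded, and each of them has bounded mass.

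**Lemma 4.4.** *Under the same conditions, let $L=(h+1)n$ and $\Gamma=(4Ln^2\Lambda)^h$. Then $0\le\phi_r\le\Gamma$. Moreover, $\phi_r(u,v)=0$ unless both $uzv$ and $uyy'v$ have length at most $L$.*

**Lemma 4.5.** *Under the same conditions, step 4 can be carried out with failure probability $\delta'$ using $\mathrm{poly}(V,\Gamma,\log(1/\delta'))$ time and samples.*

The algorithm may stop while some weights are still invalid. The theorem shows that these weights do no harm.

**Related work.** Clark and Fijalkow (2020) is the closest work. The bottom-up weights in (1) are theirs, as is the link between these weights and extremal ratios of context probabilities. They estimate the ratios directly, and in the limit they recover the grammar itself. Their class is incomparable with that of unambiguous anchored grammars. Anchors have also been used to learn latent annotations of observed trees (Cohen and Collins, 2014) and hidden Markov models (Stratos, Collins and Hsu, 2016). Parley, Cagnetta and Wyart (2026) study a different setting, with random layered grammars and root labels.

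Using substrings as nonterminals is standard in distributional learning (Clark, 2006). Angluin (1987) traces a bad parse to a faulty rule, but needs queries to do so. Combining optimism with a telescoping error decomposition is familiar from reinforcement learning (Jiang et al., 2017). The depth-first order is the classical one for evaluating an expression with few registers (Ershov, 1958). Our contribution is to combine these ideas into bounded tests that can be estimated from positive examples, and to prove a matching lower bound.

## 5 Hardness Results

In *learning parity with noise* (LPN), we must recover $s\in\{0,1\}^k$ from samples $(x,\langle s,x\rangle\oplus\xi)$. Here $x$ is uniform and $\xi$ is an independent Bernoulli$(1/4)$ bit. The best known running time is $2^{O(k/\log k)}$ (Blum, Kalai and Wasserman, 2003).

Kearns et al. (1994) encode LPN in an automaton. Anchors defeat that construction, because they reveal partial parities one at a time. We instead split each LPN sample among $2^{h-1}$ automata joined by a balanced tree. A partial parity is then exposed only when $h$ rare anchors appear in the same sentence.

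**Theorem 5.1.** *Let $h,k\ge2$ and $n=2^{h-1}(k+1)$. There are unambiguous grammars $G_s$, indexed by $s\in\{0,1\}^k$, with the following properties.*

1. *Each is $n^{-2}$-anchored by single words and has $K=V<4n$. All of its trees have at most $n$ leaves and dimension at most $h$.*
2. *Suppose a learner runs in time $T\le n^h/10$. Suppose that for every $s$, with probability at least $2/3$, it outputs a circuit computing some $q$ with $\|q-f\|_1\le1/40$. Then LPN in dimension $k$ can be solved with probability at least $1/2$ in time $\mathrm{poly}(n,T)$.*

For each fixed $h$, time $n^h/10$ is therefore insufficient unless LPN has a polynomial-time algorithm. Taking $h=\lceil\log_2k\rceil$, a learner with running time $(Vn/p)^{o(\log n)}$ would solve LPN in time $k^{o(\log k)}$. On the same grammars, Theorem 4.1 gives time $n^{O(h)}$.

## 6 Conclusions

Anchors reduce the cost of learning an unambiguous PCFG from raw sentences to $n^{O(\log n)}$. Under the LPN assumption, they reduce it no further. The exponent is governed by the Strahler number of the parse trees.

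Our algorithm learns the sentence distribution and not the trees, and we have not tried to make it practical. For ambiguous grammars, we do not know whether the term $2\beta$ can be removed in quasi-polynomial time.

## A Proof for the Learning Algorithm

**Proof of Lemma 4.2.** We first show that if $\alpha\in[\tau^3,1/p]$ is valid for $r$, then
$$\theta_r\ge\alpha/\rho\quad\text{at all times.}\tag{3}$$
This holds initially. Whenever $\theta_r$ is lowered it is invalid, so $\theta_r>\alpha\ge\tau^3$. It is therefore divided by $\rho$, and (3) is preserved.

Call a nonterminal $A$ *common* if, with probability at least $\epsilon/K$, the parse tree has at most $n$ leaves and contains $A$. That probability is at most $\sum_{|u|+|v|<n}O_A(u,v)$. Hence a common $A$ satisfies
$$c(z_A)=F_A(z_A)\sum_{|u|+|v|<n}O_A(u,v)\ge\mu,$$
and so $z_A\in\mathcal A$.

Call a parse tree *good* if it meets three conditions:

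- it has at most $n$ leaves and dimension at most $h$;
- it contains only common nonterminals;
- it uses only rules of probability at least $\tau$.

The first condition fails with probability at most $\epsilon$. Trees with at most $n$ leaves that fail the second have total probability at most $K\cdot\epsilon/K$. For the third, such a tree applies fewer than $2n$ rules. Each application picks a rule of probability below $\tau$ with probability at most $(K^2+V)\tau$, which gives at most $\epsilon$ in total. So good trees have probability at least $1-3\epsilon$.

Let $t$ be good, and let $A_\nu$ be the nonterminal at node $\nu$. Give $\nu$ the label $y_\nu$, defined as $z_{A_\nu}$ if $\nu$ is internal and as the emitted word if $\nu$ is a leaf. The result is a phrase tree with the same yield as $t$.

Put $m_\nu=F_{A_\nu}(y_\nu)$. Then $m_\nu\in[\tau,1]$ for every node, and $m_\nu\ge p$ for internal nodes. Consider an internal node $\nu$ with children $\nu',\nu''$. By (1), the weight
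$$\alpha_\nu=P(A_\nu\to A_{\nu'}A_{\nu''})\,\frac{m_{\nu'}m_{\nu''}}{m_\nu}\in[\tau^3,1/p]$$
is valid for its substitution.

The factors $m_\nu$ of internal nodes cancel, which gives $m_{\rm root}\prod_\nu\alpha_\nu=P(t)$. Also $f(y_{\rm root})=m_{\rm root}\ge\tau$, so the root weight is at least $m_{\rm root}/\rho^2$. There are at most $n-1$ internal nodes, so (3) gives
$$q(\mathrm{yield}(t))\ge\rho^{-(n+1)}P(t)\ge(1-\epsilon)P(t).\qquad\blacksquare$$

**Proof of Lemma 4.3.** For each tree we have $W_{j-1}=\theta_{r_j}W_j$, $W_0=\mathrm{wt}(t)$ and $W_m=1$. Therefore
$$\sum_{j=1}^mW_j\big[\theta_{r_j}g(x_{j-1})-g(x_j)\big]=\mathrm{wt}(t)\,g(x_0)-g(x_m).$$
Sum this over $\mathcal T$, and group the steps by substitution and context:
$$\sum_rD_r=\sum_{t\in\mathcal T}\mathrm{wt}(t)\,g(\mathrm{root}(t))\ -\ \sum_{t\in\mathcal T}g(\mathrm{yield}(t)).$$

Suppose $\mathcal T$ was chosen in step 2. The first sum is $c(z)Z_{z,\ell}\ge(\mu/2)(\Lambda/2)=2n$. The yields are distinct and have length $\ell$, so the second sum is at most $n$ by (2).

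Suppose $\mathcal T$ was chosen in step 3. Since $\pi_y\le f(y)$, the first sum is at least $M$, and $M\ge(1+2\epsilon)/(1+\epsilon/4)\ge1+\epsilon$. The yields are distinct, so the second sum is at most $1$. $\blacksquare$

**Proof of Lemma 4.4.** Call a node *pending* if it lies on the current frontier and is internal in the full tree. We claim that a tree of dimension $d$ never has more than $d$ pending nodes.

This is clear for a leaf. Otherwise $d\ge1$, and initially only the root is pending. Let the children have dimensions $d_1\le d_2$. By induction, at most $d_1+1\le d$ nodes are pending while the first child is being expanded. Afterwards at most $d_2\le d$ are pending. This proves the claim.

Each $x_j$ therefore consists of at most $n$ words and at most $h$ phrases of length at most $n$. So $|x_j|\le L$, which proves the statement about the support.

Now fix $r,u,v$, and write $x=uyy'v$, where $|x|\le L$. An *edit* $e$ of $x$ consists of:

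- disjoint intervals $I_1,\dots,I_k$ of $x$, listed from left to right, with $0\le k\le h$, which spell phrases $z_1,\dots,z_k\in\mathcal A$;
- replacement strings $w_1,\dots,w_k$ with $2\le|w_i|<\ell$.

Let $x[e]$ be the string obtained by making the replacements, and let $H(e)=\prod_iH_{z_i}(w_i)$.

Every pair $(t,j)$ that contributes to $\phi_r(u,v)$ defines an edit. Its intervals are those of the nodes pending after step $j$, and its replacements are the yields of their subtrees. These yields are shorter than $\ell$, because the root has already been expanded.

The edit determines the pair. Indeed, $t$ is the unique member of $\mathcal T$ with yield $x[e]$. The frontier after step $j$ has $j+1$ nodes, so $j+1=k+|x|-\sum_i|I_i|$.

Define $\psi(e)=W_j(t)$ if $e$ arises from a contributing pair $(t,j)$, and $\psi(e)=0$ otherwise. The number $W_j(t)$ is the product of the weights of the pending subtrees, each of which is a phrase tree. Hence
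$$\phi_r(u,v)=\sum_e\psi(e),\qquad 0\le\psi(e)\le H(e).\tag{4}$$

The *type* of an edit records its intervals and the lengths $\ell_i=|w_i|$. There are at most $(1+Ln^2)^h\le(2Ln^2)^h$ types. By the choice of $\ell$, every mass at a length below $\ell$ has an estimate of at most $\Lambda$, so its true value is at most $2\Lambda$. The sum of $H(e)$ over the edits of one type is thus $\prod_iZ_{z_i,\ell_i}\le(2\Lambda)^h$. Together with (4), this gives $\phi_r(u,v)\le\Gamma$. $\blacksquare$

**Proof of Lemma 4.5.** We first show how to evaluate $\phi_r(u,v)$ to additive error $\eta\le1$. Given an edit $e$, we can compute $H(e)$ by parsing the strings $w_i$. We can compute $\psi(e)$ by finding the member of $\mathcal T$ with yield $x[e]$, if there is one, and replaying its steps.

Enumerate the types, skipping any that involve a zero mass. By (4), each type contributes
$$\Big(\prod_iZ_{z_i,\ell_i}\Big)\cdot\mathbb E\big[\psi(e)/H(e)\big],$$
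where the $w_i$ are drawn independently from $H_{z_i}/Z_{z_i,\ell_i}$ on $\Sigma^{\ell_i}$. The ratio inside the expectation lies in $[0,1]$.

Appendix C.2 shows how to estimate these masses and sample from these distributions. So we can estimate the product to relative error $\eta/(3\Gamma)$, and the expectation to additive error $\eta/(3\Gamma)$. The products sum to at most $\Gamma$ over all types, so the total error is at most $\eta$. The time is polynomial in $V$, $\Gamma$, $1/\eta$ and the logarithm of the inverse failure probability.

Next write $D_r=\sum_xg(x)Y_r(x)$, where
$$Y_r(x)=\theta_r\sum_{(u,v):\,x=uzv}\phi_r(u,v)\ -\sum_{(u,v):\,x=uyy'v}\phi_r(u,v).$$
Since $\theta_r\le2/p$, Lemma 4.4 gives $|Y_r|\le2L\Gamma/p$. It also gives $Y_r(x)=0$ for $|x|>L$.

If $g=f$, then $D_r$ is the expectation of $Y_r$ on a random sentence. If $g=c$, it is the expectation of the sum of $Y_r$ over the substrings obtained by trimming fewer than $n$ words in total from the two ends. There are at most $n^2$ such substrings. In both cases, sentences longer than $L+n$ contribute zero and need not be read in full.

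By Hoeffding's inequality,
$$O\Big(\big(n^2L\Gamma R/(p\epsilon)\big)^2\log(2R/\delta')\Big)$$
fresh sentences bring all $R$ empirical means within $\epsilon/(6R)$ of their expectations, with probability $1-\delta'/2$. Evaluating each $\phi_r$ with $\eta=p\epsilon/(18Rn^2L)$ adds an error of at most $\epsilon/(6R)$. We divide the remaining failure probability among these evaluations. Finally, $R,n,L,1/p$ and $1/\epsilon$ are all polynomial in $V$ and $\Gamma$. $\blacksquare$

**Proof of Theorem 4.1.** Suppose first that all estimates are accurate. Whenever step 4 is reached, Lemma 4.3 shows that some $D_r$ is at least $\epsilon/R$. The substitution returned therefore has $D_r\ge\epsilon/(3R)>0$. Its weight is invalid, and in particular nonzero.

Each weight can be lowered only $O((n/\epsilon)\log(1/\tau))$ times, so the algorithm stops after polynomially many rounds. A union bound over these rounds makes all estimates accurate with probability $1-\delta$. Since $\Gamma=(Kn/(p\epsilon))^{O(h)}$, the running time follows from Lemma 4.5 and Appendix C.

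At termination, $M\le(1+2\epsilon)/(1-\epsilon/4)\le1+3\epsilon$, which is (a). Part (b) is Lemma 4.2.

For (c), choose a most probable parse $t_w$ of each sentence $w$. These trees have total probability $1-\beta$, and those that satisfy (b) have total probability at least $1-\beta-3\epsilon$. For each of the latter, $\min(f(w),q(w))\ge(1-\epsilon)P(t_w)$. Hence $\sum_w\min(f(w),q(w))\ge1-\beta-4\epsilon$, and
$$\|q-f\|_1=1+M-2\sum_w\min(f(w),q(w))\le2\beta+11\epsilon.$$
Evaluation and sampling are covered in Appendix C.2. $\blacksquare$

## B Proof for the Lower Bound

**The grammar.** Start with a complete binary tree of depth $h-1$, and call its internal nodes *upper* nodes. Replace each of its leaves by a right-branching *chain* with $k$ internal nodes. The left children of the chain nodes are *data leaves*, and each chain ends in one further leaf. The resulting tree has $n$ leaves, $n-1$ internal nodes and dimension $h$.

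The nonterminals are $S$, for the root, and the pairs $(\nu,b)$, for every other node $\nu$ and every bit $b$. Each nonterminal has its own word. At a leaf, the nonterminal always emits this word. At an internal node, it emits the word with probability $p=n^{-2}$, which we call an *early stop*. Otherwise, writing $\nu',\nu''$ for the left and right children of $\nu$, it applies
$$(\nu,b)\to(\nu',a)\ (\nu'',\,b\oplus\sigma_\nu a),\qquad a\text{ a uniform bit}.$$
Here $\sigma_\nu=1$ at upper nodes, and $\sigma_\nu=s_j$ at the $j$th node of each chain. The start symbol acts as an upper node whose bit is a fresh noise bit $\xi$.

The words of a sentence name their nodes, so they determine the shape of the parse. The bits then determine all the labels from the bottom up. So the grammar is unambiguous, and property 1 holds.

**Simulating sentences.** The shape is determined by $n-1$ independent coins of bias $p$, and it does not depend on $s$. If the root stops, the sentence is a single fixed word. Fix any other shape.

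Call the bits at data leaves *data bits*, and the bits of all other words *check bits*. Let $x_j$ be the XOR of the $j$th data bits of all chains, omitting any that are absent. Each upper rule splits its bit into two uniform shares. Each chain rule adds $s_j$ times a data bit to its share. Hence the data bits are uniform and independent of $\xi$. Given the data bits and $\xi$, the check bits are uniform subject to
$$\text{XOR of the check bits}=\langle s,x\rangle\oplus\xi.\tag{5}$$

There are three cases.

- *The shape has no data leaf.* Then $x=0$, and we can sample the sentence without knowing $s$.
- *Some chain is complete.* Then $x$ is uniform and independent of the data bits outside that chain. Draw an LPN sample, and choose the outside data bits uniformly. Fill in the complete chain so that $x$ equals the LPN input. Choose the check bits uniformly, subject to their XOR being the LPN label. This gives exactly the right distribution.
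- *Some data leaf is present, but no chain is complete.* The chain of that leaf contains an early stop. So does each of the $h-1$ subtrees hanging off the path from the root to that chain. At least $h$ coins have therefore come up, which has probability at most $\binom nh p^h\le n^{-h}$.

We abort in the third case. Over $T$ sentences, this happens with probability at most $1/10$.

**Recovering the secret.** The sentences with no early stop correspond to $\{0,1\}^n$, and their total probability is $(1-p)^{n-1}\ge1/2$. Pair them by flipping the last bit, which is a check bit. In each pair, exactly one sentence satisfies (5) with $\xi=0$. Its probability exceeds that of its partner by at least $2^{-(n-1)}/4$.

If $q$ does not rank this sentence strictly higher, the pair contributes at least that gap to $\|q-f\|_1$. Since $\|q-f\|_1\le1/40$, this happens for at most a tenth of the pairs.

Comparing values of $q$ therefore computes a linear function of the first $n-1$ bits on at least $90\%$ of inputs. In this function, the coefficient of the $j$th data bit of the first chain is $s_j$. Evaluating at a random input, and again with that bit flipped, gives $s_j$ with probability at least $4/5$. Majority votes over $O(\log k)$ trials per coordinate recover $s$ with probability at least $19/20$. The overall success probability is at least $2/3-1/10-1/20>1/2$. $\blacksquare$

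## C Algorithmic Details

### C.1 Candidates and root weights

Let $\zeta=\tau(1-1/\rho)/2$. There are at most $(V+1)^n$ strings of length at most $n$, and one sentence contributes at most $n$ to the count of any of them. By Hoeffding's inequality and a union bound, polynomially many sentences give empirical values with $|\hat c-c|\le\mu/4$ and $|\hat f-f|\le\zeta$ on all of these strings.

Let $\mathcal A$ consist of the nonempty strings of length at most $n$ with $\hat c\ge3\mu/4$. All of them occur in the sample.

If $\hat f(y)-\zeta\ge\tau/2$, let $\pi_y$ be this number rounded down to a power of $\rho$. Otherwise let $\pi_y=0$. In both cases $\pi_y\le f(y)$. If $f(y)\ge\tau$, then $\hat f(y)-\zeta\ge f(y)/\rho\ge\tau/2$, so $\pi_y\ge f(y)/\rho^2$.

### C.2 Parsing, counting and sampling

Every nonzero $\theta_r$ and $\pi_y$ has the form $\rho^i$ with $|i|\le J=O((n/\epsilon)\log(1/\tau))$. Viterbi parsing, with entries indexed by span, label and dimension, computes $H_z(w)$, $q(w)$ and maximizing trees in polynomial time. It needs only integer arithmetic on the exponents.

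To estimate masses, build an unweighted grammar with nonterminals $(y,d,i)$, where $d\le h$ and $|i|\le nJ$. This nonterminal stands for trees with root $y$, dimension $d$ and weight $\rho^i$. The rules are $(a,0,0)\to a$ for each word $a$, together with
$$(z,d,i)\to(y,d_1,i_1)\,(y',d_2,i_2)$$
whenever $\theta_{(z\to y,y')}=\rho^{\,i-i_1-i_2}$ and $d$ is the dimension determined by $d_1$ and $d_2$.

With a suitable start symbol, each level set $\mathcal L_i=\{w\in\Sigma^\ell:H_z(w)\ge\rho^i\}$ is the set of strings of length $\ell$ generated by a grammar of polynomial size. On $\Sigma^\ell$ we have
$$H_z=\rho^{-nJ}\,\mathbf 1_{\mathcal L_{-nJ}}+\sum_{-nJ<i\le nJ}(\rho^i-\rho^{i-1})\,\mathbf 1_{\mathcal L_i}.$$
All coefficients are positive, so Theorem 2.3 estimates $Z_{z,\ell}$ to any relative error $\eta$ in polynomial time. Whether a mass is zero can be decided exactly by an emptiness test.

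Restricting to strings with a given prefix keeps the grammar of polynomial size, so we can also estimate the mass of any prefix. We then draw one word at a time in proportion to these estimates, each computed to relative error $O(\eta/n)$. This samples from $H_z/Z_{z,\ell}$ to within total variation $\eta$, as in Jerrum, Valiant and Vazirani (1986). Including the root weight in the exponent and summing over lengths gives the same results for $M$ and $q/M$.
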